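# THE EXACT AMOUNT OF JOINT SEMICONTINUITY IN A TWO-FUNCTION MINIMAX THEOREM

Claude

*Autonomous unpublished manuscript*

Let $X$ be a σ-compact Hausdorff space and $Y$ a convex set, with more than one point, in a Hausdorff locally convex space. We weaken the joint lower semicontinuity in Naselli's two-function minimax theorem by requiring it only over the simplices of $Y$ of dimension at most $k$. If $X$ is an $n$-manifold, the theorem holds exactly when $k\ge\min\{n,\dim Y\}$. For a certain $n$-dimensional compact metric space, the threshold is $\min\{n+1,\dim Y\}$. The value $k=0$ suffices exactly when $X$ contains no Cantor set.

*AMS Subject Classification:* 49K35; 90C47; 54F45
*Keywords:* minimax, joint semicontinuity, global minimum points, dimension

## 1. Introduction and statement of the main results

Throughout, $X$ is a non-empty topological space and $Y$ is a non-empty convex set in a real topological vector space. For $\varphi:X\times Y\to\mathbb R$, write

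$$\varphi_*=\sup_{y\in Y}\inf_{x\in X}\varphi(x,y),\qquad \varphi^*=\inf_{x\in X}\sup_{y\in Y}\varphi(x,y).$$

Two functions $f\le g$ always satisfy $f_*\le g_*$. A two-function minimax theorem gives conditions for the stronger inequality

$$f^*\le g_*.\tag{1}$$

Ricceri obtained the following one-function result, first for intervals ([10]) and then, by induction from that case, in general ([11], Th. 1.1).

**Theorem 1.1.** *Let $\Psi:X\times Y\to\mathbb R$ be continuous and quasi-concave in $y$. Suppose that each $\Psi(\cdot,y)$ is lower semicontinuous, is inf-compact (its sublevel sets are compact) and has exactly one global minimum point. Then $\Psi^*=\Psi_*$.*

Naselli ([9]) considered these conditions on $f,g:X\times Y\to\mathbb R$:

H1) $f\le g$;

H2) $g$ is lower semicontinuous in $X\times Y$;

H3) each $g(x,\cdot)$ is continuous;

H4) each $f(\cdot,y)$ is lower semicontinuous and inf-compact;

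H5) each $f(x,\cdot)$ is quasi-concave;

H6) each $g(\cdot,y)$ has exactly one global minimum point.

**Theorem 1.2** ([9], Th. 1.4). *If $Y$ is a real interval, H1)–H6) imply (1).*

Condition H2) is the only joint regularity assumption, and it has no counterpart in Theorem 1.1. For one function on an interval it is automatic, by a lemma of Saint Raymond ([12]; see [9]). That lemma uses quasi-concavity, which $g$ need not have.

Our purpose is to find out how much of H2) is needed. For $k\in\{0,1,\dots,\infty\}$, consider the condition

H2$_k$) $g$ is lower semicontinuous in $X\times P$ whenever $P$ is the convex hull of a finite set of at most $k+1$ points of $Y$.

Thus H2$_0$) asks only that each $g(\cdot,y)$ be lower semicontinuous. With it, the hypotheses are just those of Theorem 1.1, shared between $f$ and $g$.

Let $\kappa(X,Y)$ be the least $k$ such that H1), H2$_k$), H3)–H6) imply (1) for all $f,g$. It exists by Theorem 1.4 below. The symbol $\dim$ denotes affine dimension for $Y$ and covering dimension for compact spaces. Our main result is the following.

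**Theorem 1.3.** *Let $X$ be σ-compact and Hausdorff. Let $Y$ have more than one point and lie in a Hausdorff locally convex space.*

*a) If $X$ is an $n$-manifold, with or without boundary, or an $n$-dimensional compact polyhedron, then*
$$\kappa(X,Y)=\min\{n,\dim Y\}.$$

*b) If $X$ is compact and $\dim X=n$, then $\kappa(X,Y)\le\min\{n+1,\dim Y\}$. For each $n\ge0$, there is an $n$-dimensional compact metrizable space $Z_n$ for which equality holds for all such $Y$.*

*c) One has $\kappa(X,Y)=0$ if and only if $X$ contains no homeomorphic copy of the Cantor set.*

The σ-compactness of $X$ is no restriction, since H4) implies it. The upper bounds come from the next theorem, where $H^k$ denotes Čech cohomology with rational coefficients.

**Theorem 1.4.** *Conditions H1), H2$_k$), H3)–H6) imply (1) in each of the following cases:*

*i) $\dim Y\le k\le\infty$;*

*ii) $1\le k<\infty$, $X$ is Hausdorff, and every compact $K\subseteq X$ has $\dim K\le k$ and finite-dimensional $H^k(K)$;*

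*iii) $k=0$, $X$ is Hausdorff and contains no copy of the Cantor set.*

Case i), a short consequence of the KKM lemma, extends Theorem 1.2 to all convex sets, as asked in [9], Remark 1.6. The work lies in the other two cases and in the matching examples.

**Theorem 1.5.** *For each integer $k\ge0$, there is a $k$-dimensional compact metrizable space $Z_k$, containing a copy of the sphere $S^k$, with the following property. Let $X,Y$ be as in Theorem 1.3, let $\dim Y>k$, and let $X$ contain a copy of $Z_k$ or of $S^k\times[0,1]$. Then there are $f,g$ satisfying H1), H2$_k$), H3)–H6), with $f$ concave and continuous in $y$, such that*
$$g_*=0<f^*.$$
*The space $Z_0$ is a Cantor set.*

In particular, no finite $k$ suffices when $X$ is an infinite-dimensional reflexive Banach space with the weak topology and $Y$, as above, is infinite-dimensional.

The construction has two further consequences. The first is that, on a compact metrizable space without isolated points, H2$_0$) yields nothing beyond $f_*\le g_*$ for *any* continuous $f$.

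**Theorem 1.6.** *Let $X$ be compact, metrizable and without isolated points. Let $f:X\times Y\to\mathbb R$ be continuous, and let $\varepsilon>0$. Then there is a separately continuous $g$ which satisfies H6) and $f\le g\le f+\varepsilon$.*

The parametric variational principles of Georgiev ([6]) and of Deville and Procházka ([3]) assume convexity in $x$ and give continuous minimizers. Theorem 1.6 needs no convexity, and its minimizers are in general discontinuous.

The second consequence concerns weakening H3) as well.

**Theorem 1.7.** *Let $X,Y$ be as in Theorem 1.3, with $\dim Y\ge2$. The following are equivalent:*

*a) inequality (1) holds whenever $f,g$ satisfy H1)–H6) on $X\times I$ for every segment $I\subseteq Y$;*

*b) $X$ contains no simple closed curve.*

Some ingredients are classical. Discontinuous functions that are continuous on every hyperplane are well known (see [2]). The space $Z_k$ is modelled on the description of the Sierpiński carpet as a disc in which a countable dense set is blown up into circles (see [14]). Lemma 2.1 adapts Browder's partition of unity argument ([1]).

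Besides the Lefschetz fixed point theorem and the exact sequences of Čech cohomology, we use these known facts ([4], [5], [7], [13]).

**Theorem 1.8.** *a) (KKM) Let $C_0,\dots,C_m$ be closed subsets of the standard $m$-simplex. If every point $t$ of the simplex lies in some $C_i$ with $t_i>0$, then $\bigcap_iC_i\neq\emptyset$.*

*b) (Sierpiński) A partition of $[0,1]$ into at most countably many non-empty closed sets has only one member.*

*c) (Alexandroff) A compact metric space has dimension at most $k$ if, for every $\varepsilon>0$, it maps continuously into a compact $k$-dimensional polyhedron with fibres of diameter less than $\varepsilon$.*

*d) Let $A$ be closed in a compact Hausdorff space $K$. A cohomology class of $K$ vanishing on $A$ vanishes on a closed neighbourhood of $A$. If $\dim K\le k$, then $H^{k+1}(K,A)=0$.*

**Remark 1.9.** For $k=0$, the spaces in Theorem 1.5 are the only obstructions, by Theorem 1.3 c). We do not know whether this is so for $k\ge1$ and general σ-compact Hausdorff $X$.

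## 2. Proof of Theorem 1.4

Let $x_y$ denote the global minimum point of $g(\cdot,y)$.

For cases i) and ii), suppose that $g_*<r<f^*$ for some real $r$. The sets $\{x:f(x,y)\le r\}$, $y\in Y$, are closed and compact, and have empty intersection. So there are $y_0,\dots,y_m\in Y$ such that the sets

$$F_i=\{x\in X:f(x,y_i)\le r\}$$

have empty intersection. If $k$ is finite, we repeat some of the $y_i$ to get $m>k$. On the standard $m$-simplex $\Delta$, put

$$\eta(t)=\sum_it_iy_i,\qquad u(t)=x_{\eta(t)},\qquad G(x,t)=g(x,\eta(t)).$$

By H1), $f(u(t),\eta(t))\le g_*<r$. Hence H5) gives:

$$\text{for each }t\in\Delta\text{ there is }i\text{ with }t_i>0\text{ and }u(t)\in F_i.\tag{2}$$

In particular, $u$ takes its values in the compact set $F=\bigcup_iF_i$. It has two more properties.

(A) *If $P\subseteq\Delta$ and $\eta(P)$ lies in the convex hull of a finite set of at most $k+1$ points of $Y$, then $u|_P$ is continuous.*

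Indeed, the graph of $u|_P$ is
$$\bigcap_{x'\in X}\{(x,t)\in F\times P:G(x,t)-G(x',t)\le0\}.$$
It is closed, by H2$_k$) and the continuity of $G(x',\cdot)$ on $P$. A map with closed graph into a compact space is continuous.

(B) *Each fibre $u^{-1}(x)$ is closed in $\Delta$.*

Indeed, it equals $\bigcap_{x'}\{t:G(x,t)\le G(x',t)\}$, which is closed by H3).

**Case i).** The simplex $\Delta$ is a finite union of polytopes $P$ as in (A). This is clear for $k=\infty$ and follows from Carathéodory's theorem otherwise. So $u$ is continuous. By (2) and Theorem 1.8 a), the sets $u^{-1}(F_i)$ have a common point, which is impossible.

**Case ii).** Let $\Sigma$ be the $k$-skeleton of $\Delta$. By (A), $u|_\Sigma$ is continuous.

**Lemma 2.1.** *Let $1\le k<m$, and let $K\subseteq X$ be compact and Hausdorff, with $\dim K\le k$. If $u$ maps $\Sigma$ continuously into $K$, the induced map $H^k(K)\to H^k(\Sigma)$ is not zero.*

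*Proof.* The open cover $\{K\setminus F_i\}$ of $K$ has an open shrinking in which each point belongs to at most $k+1$ sets. A subordinate partition of unity gives a continuous map $h:K\to\Sigma$ such that $h_i(x)>0$ implies $x\notin F_i$.

The polyhedron $\Sigma$ is connected and has cohomology only in degrees $0$ and $k$. If the induced map were zero, $h\circ u|_\Sigma$ would have Lefschetz number $1$, and hence a fixed point $t$. Then $u(t)\notin F_i$ whenever $t_i>0$, against (2). ∎

Take $K=F$. We shall reach a contradiction by showing that the induced map is zero.

For closed $A\subseteq K$, let $N(A)$ be the kernel of the restriction $H^k(K)\to H^k(A)$. Let $V(A)$ be the space of linear functionals on $H^k(K)$ vanishing on $N(A)$. It increases with $A$. For closed $A,A'$, we have the exact Mayer–Vietoris sequence

$$H^k(K,A)\oplus H^k(K,A')\to H^k(K,A\cap A')\to H^{k+1}(K,A\cup A')=0.$$

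Since $N(A)$ is the image of $H^k(K,A)$ in $H^k(K)$, it follows that $N(A\cap A')=N(A)+N(A')$. Therefore

$$V(A)\cap V(A')=V(A\cap A').\tag{3}$$

Let $\tau\subseteq\Delta$ be any oriented affine $(k+1)$-simplex. By (A), $u$ is continuous on $\partial\tau$. So we can define

$$\ell_\tau(\alpha)=\langle(u|_{\partial\tau})^*\alpha,[\partial\tau]\rangle,\qquad\alpha\in H^k(K),$$

and $\ell_\tau\in V(u(\partial\tau))$. The boundaries of the $(k+1)$-faces of $\Delta$ span $H_k(\Sigma;\mathbb Q)$. It is therefore enough to prove that every $\ell_\tau$ is zero.

Assume $\ell_\tau\ne0$. The map $u$ is continuous on the $k$-skeleton of the barycentric subdivision of $\tau$. Hence $\ell_\tau=\sum\ell_{\tau'}$, where $\tau'$ runs over the coherently oriented $(k+1)$-simplices of that subdivision. At least one term is non-zero. Repeating this, we get simplices $\tau_1\supseteq\tau_2\supseteq\cdots$, shrinking to a point $\bar t$, with $\ell_{\tau_j}\ne0$ for all $j$.

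The spaces $W_j=\operatorname{span}\{\ell_{\tau_i}:i\ge j\}$ are non-zero, finite-dimensional and decreasing. So $W=\bigcap_jW_j\ne\{0\}$.

Let $x\in K\setminus\{u(\bar t)\}$. By (B), some $\tau_j$ misses $u^{-1}(x)$. Finitely many $\ell_{\tau_i}$ with $i\ge j$ span $W_j$. Let $A_x$ be the union of the corresponding sets $u(\partial\tau_i)$. Then $A_x$ is closed and

$$x\notin A_x,\qquad W\subseteq V(A_x).\tag{4}$$

Now let $\alpha\in H^k(K)$. As $k\ge1$, Theorem 1.8 d) shows that $\alpha$ vanishes on a closed neighbourhood $U$ of $u(\bar t)$. The open sets $K\setminus A_x$ cover the compact set $K\setminus\operatorname{int}U$. So a finite intersection of the $A_x$ lies in $U$. By (3) and (4), $W\subseteq V(U)$, and every element of $W$ vanishes at $\alpha$. Since $\alpha$ is arbitrary, $W=\{0\}$, a contradiction.

**Case iii).** We show that $x_y$ is a constant $\bar x$. This suffices, because then
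$$f^*\le\sup_yf(\bar x,y)\le\sup_yg(\bar x,y)=g_*.$$

Parametrize an arbitrary segment of $Y$ by an affine map $\eta:[0,1]\to Y$. Define $u$ and $G$ as before, and put $\mu(t)=\min_xG(x,t)$. Each $G(\cdot,t)$ is lower semicontinuous and, by H1) and H4), inf-compact. By H3), $\mu$ is upper semicontinuous and the fibres of $u$ are closed.

Let $\mathcal G$ be the closure of $\{G(x,\cdot):x\in X\}$ in $C([0,1])$. The set

$$T=\{(\varphi,t)\in\mathcal G\times[0,1]:\varphi(t)\le\mu(t)\}$$

is closed, so it is a complete separable metric space. Define $p:T\to X$ by $p(\varphi,t)=u(t)$. Its range is $u([0,1])$. We claim that

$$G(u(t),\cdot)\le\varphi\qquad\text{for all }(\varphi,t)\in T.\tag{5}$$

The sets $\{x:G(x,\cdot)\le\varphi+\varepsilon\}$, $\varepsilon>0$, are nested, non-empty, closed and compact. So $G(x,\cdot)\le\varphi$ for some $x$. Evaluating at $t$ and using H6), we get $x=u(t)$, which proves (5).

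Next, $p$ is continuous. Fix $(\varphi_0,t_0)\in T$ and an open set $U\ni u(t_0)$. By lower semicontinuity, inf-compactness and H6), there is $\delta>0$ such that $G(\cdot,t_0)\ge\mu(t_0)+\delta$ outside $U$. If $(\varphi,t)\in T$ and $\|\varphi-\varphi_0\|<\delta$, then (5) gives $G(u(t),t_0)<\mu(t_0)+\delta$. Hence $u(t)\in U$.

Suppose that $p(T)$ is uncountable. We apply Souslin's perfect set argument. Choose an uncountable $D\subseteq T$ on which $p$ is injective. After discarding countably many points, $D$ has no isolated point. Since $X$ is Hausdorff, every open set meeting $D$ contains two arbitrarily small closed balls, centred in $D$, with disjoint images under $p$. Iterating, and using completeness, we obtain a Cantor set in $T$ on which $p$ is injective. Its image is a Cantor set in $X$, which is excluded.

So $u$ has countable range and closed fibres. By Theorem 1.8 b), it is constant. ∎

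## 3. Proof of Theorem 1.5

Put $d=k+1$. Let $B$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $S=S^k$ be its boundary.

**Step 1: a map into $S$ which is continuous on every hyperplane.** For $|a|<1$ and $v\in S$, consider the Möbius transformation

$$M_a(v)=(1-|a|^2)\frac{v-a}{|v-a|^2}-a.$$

Expanding the square gives $|M_a(v)|=1$, and substitution gives $M_{-a}(M_a(v))=v$. For $r>0$, put

$$a(r)=\max\{1-r^{k+1},0\}\,\frac{(1,r,\dots,r^k)}{|(1,r,\dots,r^k)|}.$$

Let $e=(-1,0,\dots,0)$, and define $\sigma:\mathbb R^d\to S$ by

$$\sigma(0)=e,\qquad\sigma(rv)=M_{a(r)}(v)\quad(r>0,\ v\in S).$$

The map $\sigma$ is continuous away from $0$ and is the identity on $S$. Moreover,

$$z=|z|\,M_{-a(|z|)}(\sigma(z))\qquad(z\ne0).\tag{6}$$

We claim that the restriction of $\sigma$ to any affine hyperplane $L$ is continuous. Only the case $0\in L$ needs proof. Let $\nu$ be a unit normal to $L$. The polynomial $\langle\nu,(1,r,\dots,r^k)\rangle$ is non-zero and has degree at most $k$. So there is $C>0$ such that, for small $r$ and all $v\in S\cap L$,

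$$|v-a(r)|\ge|\langle\nu,a(r)\rangle|\ge Cr^k.$$

Consequently

$$|\sigma(rv)+a(r)|=\frac{1-|a(r)|^2}{|v-a(r)|}\le\frac{2r}{C}.$$

Since $-a(r)\to e$ as $r\to0$, the claim follows.

The function $-\langle\sigma(z),z\rangle$ is continuous on $B$, including at $0$. It equals $-1$ on $S$ and is less than $1$ in the interior of $B$. Hence

$$b:=\max_{z\in B}\big(-\langle\sigma(z),z\rangle\big)<1.\tag{7}$$

**Step 2: the spaces.** Let $Q=\{q_1,q_2,\dots\}$ be a finite or countable set of distinct interior points of $B$, with $q_1=0$. Put

$$K(Q)=\{x=(z,(s_i))\in B\times S^Q:\ s_i=\sigma(z-q_i)\text{ whenever }z\ne q_i\}.$$

This set is closed in the product, so it is compact and metrizable. Over each $z\notin Q$ it has one point, and over each $q_i$ it has a copy of $S$.

By (6), the map $(z,s_1)\mapsto(s_1,|z|)$ is a homeomorphism of $K(\{0\})$ onto $S^k\times[0,1]$.

Now fix $Q$ dense in $B$ and set $Z_k=K(Q)$. Since $Z_k$ contains a copy of $S$, we have $\dim Z_k\ge k$. We prove the opposite inequality by Theorem 1.8 c).

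Fix a metric on $Z_k$ and $\varepsilon>0$. Choose $m$ such that points with the same coordinates $z,s_1,\dots,s_m$ are at distance less than $\varepsilon$. Choose $\rho>0$ such that the closed balls of radius $2\rho$ about $q_1,\dots,q_m$ are disjoint and contained in $B$. Define $J:Z_k\to\mathbb R^d$ by

$$J(x)=q_i+\Big(\rho+\tfrac12|z-q_i|\Big)M_{-a(2\rho)}(s_i)\qquad\text{if }|z-q_i|\le2\rho,\ i\le m,$$

and by $J(x)=z$ otherwise. By (6), $J$ is continuous and $J(x)$ determines $z,s_1,\dots,s_m$. So the fibres of $J$ have diameter less than $\varepsilon$. By compactness, the same holds for every continuous map uniformly close enough to $J$.

For $z\in B'=B\setminus\{q_1,\dots,q_m\}$, the value $J(x)$ is a continuous function $j(z)$ of $z$ alone. The set $J(Z_k)$ is the union of $j(B')$ and $m$ spheres.

Take a fine cubical grid in $\mathbb R^d$. In the interior of each $d$-cube, mark a point outside $J(Z_k)$, if there is one. The interiors of the finitely many remaining cubes meet $j(B')$. In each of them we can therefore mark a point $j(q_l)$ with $l>m$, by the density of $Q$.

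Take $\delta>0$ so small that the closed $\delta$-balls about these finitely many $q_l$ are disjoint and lie in $B'$. For these $l$, put

$$J'(x)=j\big(q_l+\delta M_{-a(\delta)}(s_l)\big)\qquad\text{if }|z-q_l|\le\delta,$$

and put $J'=J$ elsewhere. By (6), $J'$ is continuous. It omits all the marked points, and it tends uniformly to $J$ as $\delta\to0$.

Compose $J'$ with the radial projection, in each cube, from the marked point onto the boundary. The result maps $Z_k$ continuously into a finite subcomplex of the $k$-skeleton of the grid. It is as close to $J$ as we wish, provided that the mesh and $\delta$ are small. Thus $\dim Z_k=k$.

For $k=0$, we have $\sigma(z)=\operatorname{sign}z$ for $z\ne0$. Every point of $Z_0$ is then a limit of other points, whose first coordinates approach its own from a suitable side. So $Z_0$ is a zero-dimensional compact metrizable space without isolated points, that is, a Cantor set.

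**Step 3: the functions on $K(Q)\times\mathbb R^d$.** Here $Q$ is any set as in Step 2. For $z,w\in\mathbb R^d$, put

$$\theta(z,w)=\frac{|z-w|}{|z|+|w|},\qquad\theta(0,0)=1.$$

Then $0\le\theta\le1$, and $\theta=1$ if $z=0$ or $w=0$. In particular, $\theta$ is separately continuous. For $s\in B$, put

$$\gamma(z,s,w)=\big|s-\theta(z,w)e-(1-\theta(z,w))\sigma(w)\big|\in[0,2].$$

This function is jointly continuous at every point with $w\ne0$. It has three further properties.

* It is continuous in $w$ for fixed $(z,s)$. Indeed, it is constant if $z=0$, while for $z\ne0$ one has $\theta(z,w)\to1$ as $w\to0$.
* It is continuous on $\mathbb R^d\times B\times L$ for every affine hyperplane $L$. Indeed, it differs from $|s-e|$ by at most $|\sigma(w)-e|$, which tends to $0$ as $w\to0$ in $L$.
* One has $\gamma(w,s,w)=|s-\sigma(w)|$ for all $w$, including $w=0$.

Let $\hat w$ be the point of $B$ nearest to $w$. For $x=(z,(s_i))\in K(Q)$ and $w\in\mathbb R^d$, define

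$$g_0(x,w)=|z-\hat w|+\sum_i2^{-i}\gamma(z-q_i,s_i,\hat w-q_i),\tag{8}$$

$$f_0(x,w)=-\langle s_1,w\rangle-b-|w-\hat w|.\tag{9}$$

The series converges uniformly, and $0\le g_0\le4$. Also, $\hat w=q_i$ only if $w=q_i$, and $\hat w=w$ near $q_i$. By the first two properties of $\gamma$, the function $g_0$ is therefore continuous in $w$, and continuous on $K(Q)\times L$ for every affine hyperplane $L$. By the third, $g_0(\cdot,w)$ has exactly one zero, namely $(\hat w,(\sigma(\hat w-q_i)))$.

The function $f_0$ is continuous, and concave in $w$. On $K(Q)$ one has $\langle s_1,z\rangle=\langle\sigma(z),z\rangle$. So (7) gives

$$f_0(x,w)\le-\langle s_1,\hat w\rangle-b\le|z-\hat w|\le g_0(x,w).$$

Finally,

$$f_0(x,-s_1)=1-b>0.\tag{10}$$

**Step 4: the functions on $X\times Y$.** By Step 2, we may regard some $K=K(Q)$ as a subspace of $X$. Since $\dim Y\ge d$, the Hahn–Banach theorem gives a continuous affine map $\pi:Y\to\mathbb R^d$ with $\pi(Y)\supseteq B$.

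Write $X=\bigcup_nX_n$, with compact sets $K=X_1\subseteq X_2\subseteq\cdots$. Put

$$f(x,y)=f_0(x,\pi(y)),\quad g(x,y)=g_0(x,\pi(y))\qquad(x\in K),$$

$$f(x,y)=g(x,y)=4+n\qquad(x\in X_n\setminus X_{n-1},\ n\ge2).$$

Let $P$ be the convex hull of at most $k+1$ points of $Y$. Then $\pi(P)$ lies in a hyperplane, so $g$ is continuous on $K\times P$. Each sublevel set of $g$ in $X\times P$ is thus a closed subset of $K\times P$ or a set $X_n\times P$. This proves H2$_k$), and H4) follows in the same way.

Conditions H1), H3), H5), H6) and the equality $g_*=0$ follow from Step 3. By (10), $f^*\ge\min\{1-b,6\}>0$. ∎

## 4. Proofs of Theorems 1.3, 1.6 and 1.7

**Proof of Theorem 1.3.** Part c) follows from Theorem 1.4 iii) and Theorem 1.5 with $k=0$. By Theorem 1.4 i), one always has $\kappa(X,Y)\le\dim Y$. For $k<n$, an $n$-cell contains a copy of $S^k\times[0,1]$. So Theorem 1.5 gives

$$\kappa(X,Y)\ge\min\{n,\dim Y\}\quad\text{whenever }X\text{ contains an }n\text{-cell}.\tag{11}$$

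For a), it remains to show that $\kappa(X,Y)\le n$. If $n=0$, then $X$ is countable and c) applies. Let $n\ge1$, and let $K\subseteq X$ be compact, so that $\dim K\le n$.

Embed $X$ in a Euclidean space as the image of a retraction $R$ of an open set. Choose a compact polyhedron $P\supseteq K$ in that open set. The compact set $K'=R(P)$ contains $K$ and has dimension at most $n$. By Theorem 1.8 d), the restriction $H^n(K')\to H^n(K)$ is onto. It factors through $H^n(P)$, so $H^n(K)$ is finite-dimensional. Thus Theorem 1.4 ii) applies with $k=n$.

For b), every compact $K\subseteq X$ has $\dim K\le n$ and $H^{n+1}(K)=0$. So Theorem 1.4 ii) applies with $k=n+1$. Now take $X=Z_n$. If $\dim Y>n$, Theorem 1.5 gives $\kappa(Z_n,Y)\ge n+1$. If $\dim Y\le n$, we use (11), as $Z_n$ contains a copy of $S^n$. ∎

**Proof of Theorem 1.6.** We first associate with each Cantor set $C\subseteq X$ a separately continuous function $\omega:X\times[0,1]\to[0,1]$ such that:

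* $\omega(\cdot,0)\equiv1$;
* for $t>0$, the function $\omega(\cdot,t)$ has exactly one zero, and this zero lies in $C$.

Identify $C$ with $Z_0$. By Tietze's theorem, extend the coordinates $z,s_i$ to continuous functions $X\to[-1,1]$. Formula (8) then defines a separately continuous $g_0\ge0$ on $X\times[0,1]$, and we can take

$$\omega(x,t)=\min\{1,\ g_0(x,t)+\theta(z(x),t)+\operatorname{dist}(x,C)\}.$$

Since $X$ has no isolated point, there are Cantor sets $C_1,C_2,\dots$ such that every non-empty open subset of $X$ contains one of them. Let $\omega_i$ correspond to $C_i$. Put $\mu(y)=\min_xf(x,y)$ and

$$v_i(y)=2^{-i}\min\Big\{1,\Big(\mu(y)+\frac\varepsilon2-\max_{x\in C_i}f(x,y)\Big)^+\Big\},\qquad v=\sup_iv_i,\qquad t_i=\Big(v_i-\frac v2\Big)^+.$$

All these functions are continuous, and $v>0$. So at each $y$ some $t_i$ is positive, while near each $y$ all but finitely many $t_i$ vanish. Define

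$$\psi(x,y)=\inf_i\ \min\Big\{1,\ \omega_i(x,t_i(y))+\sum_{j<i}t_j(y)\Big\}.$$

The $i$-th term equals $1$ where $t_i(y)=0$. Locally in $y$, the infimum is therefore a finite minimum, and $\psi$ is separately continuous.

For fixed $y$, the $i$-th term has a zero exactly when $i$ is the first index with $t_i(y)>0$. So $\psi(\cdot,y)$ has exactly one zero $x_y$. It lies in this $C_i$, whence $f(x_y,y)<\mu(y)+\varepsilon/2$. Now put

$$g(x,y)=\max\Big\{f(x,y),\ \mu(y)+\frac\varepsilon2\Big\}+\frac\varepsilon2\psi(x,y).$$

Then $g$ is separately continuous and $f\le g\le f+\varepsilon$. Moreover $g(x,y)\ge\mu(y)+\varepsilon/2$, with equality exactly at $x=x_y$. ∎

**Proof of Theorem 1.7.** Assume b), and suppose that $f,g$ satisfy H1)–H6) on every segment but violate (1). Define $u$ and $\Sigma$ as in Section 2, with $k=1$. Property (2) still holds. So does (A), whose proof for $k=1$ uses continuity only on segments.

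Thus $K=u(\Sigma)$ is a continuous Hausdorff image of a finite connected graph, hence a locally connected metrizable continuum. It contains no simple closed curve, so it is a dendrite or a point. Such a space is contractible and has dimension at most $1$ ([8]). Hence $H^1(K)=0$, against Lemma 2.1.

Conversely, let $X$ contain a copy $K$ of $S^1$. Use Step 1 of Section 3 with $k=1$. For $s\in S^1$ and $w\in\mathbb R^2$, put

$$g_0(s,w)=|s-\sigma(\hat w)|,\qquad f_0(s,w)=-\langle s,w\rangle-b-|w-\hat w|.$$

The function $g_0$ is continuous on $S^1\times L$ for every line $L$, and each $g_0(\cdot,w)$ has exactly one zero. By (7), $f_0\le g_0$ and $f_0(s,-s)=1-b>0$. The extension in Step 4 now gives functions $f,g$ which satisfy H1)–H6) on every segment and have $g_*=0<f^*$. ∎

## REFERENCES

[1] F. E. Browder, *The fixed point theory of multi-valued mappings in topological vector spaces*, Math. Ann. 177 (1968), 283-301

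[2] K. C. Ciesielski, T. Glatzer, *Sets of discontinuities for functions continuous on flats*, Real Anal. Exchange 39 (2013/14)

[3] R. Deville, A. Procházka, *A parametric variational principle and residuality*, J. Funct. Anal. 256 (2009), 3568-3587

[4] R. Engelking, *General Topology*, Heldermann, Berlin (1989)

[5] R. Engelking, *Theory of Dimensions, Finite and Infinite*, Heldermann, Lemgo (1995)

[6] P. G. Georgiev, *Parametric Borwein-Preiss variational principle and applications*, Proc. Amer. Math. Soc. 133 (2005), 3211-3225

[7] A. Granas, J. Dugundji, *Fixed Point Theory*, Springer, New York (2003)

[8] K. Kuratowski, *Topology*, vol. II, Academic Press, New York (1968)

[9] O. Naselli, *A two-function extension of a minimax theorem*, Le Matematiche 79 (2024), 441-447

[10] B. Ricceri, *Multiplicity of global minima for parametrized functions*, Rend. Lincei Mat. Appl. 21 (2010), 47-57

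[11] B. Ricceri, *On a minimax theorem: an improvement, a new proof and an overview of its applications*, Minimax Theory Appl. 2 (2017), 99-152

[12] J. Saint Raymond, *On a minimax theorem*, Arch. Math. (Basel) 74 (2000), 432-437

[13] E. H. Spanier, *Algebraic Topology*, McGraw-Hill, New York (1966)

[14] G. T. Whyburn, *Topological characterization of the Sierpiński curve*, Fund. Math. 45 (1958), 320-324
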